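\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage[numbers,sort]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Soft low-rank pre-smoothing dominates least squares in large Gaussian multi-response regression with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank pre-smoothing cleans a response matrix without reference to the covariates and then applies ordinary least squares (OLS). We ask whether a step of this kind can be guaranteed to help. For a regression with $n$ observations, $p$ covariates, $q$ responses and independent Gaussian error rows, we show that it can. An explicit pre-smoother, which fixes an effective rank in place of the rank, has strictly smaller mean squared error than OLS for every full-rank design, every coefficient matrix and every unknown positive definite error covariance. This holds in finite samples if $q\ge p+10$ and $n\ge 2p+160$, or if $q\ge p+5$ and $n\ge 2p+3605$, and $q$ may exceed $n$. No pre-smoother has this property when $q\le p+2$, and truncation at a fixed rank never has it. If $p/n\to0$ and the effective rank of the error covariance grows faster than $n$, then with suitable deterministic tuning the estimator also attains, up to a vanishing fraction of the OLS risk, an oracle bound that reduced rank regression and principal component regression cannot beat.

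\bigskip
\noindent{\bf {\em Keywords}}: low-rank approximation; multi-response model; pre-smoothing; Stein phenomenon; unknown covariance
\end{abstract}

\section{Introduction}

Regressions with many responses are common in genomics and environmental monitoring. The default estimator of the coefficient matrix is ordinary least squares (OLS), which treats each response separately and so accumulates variance in proportion to their number. The errors of different responses are usually correlated, and with more responses than observations their covariance cannot in general be estimated accurately.

One way to reduce the variance is to smooth the responses before fitting. This idea, known as pre-smoothing, was developed for a single response in \cite{cristobal,janssen}. Tian, Gibberd, Nunes and Roy \cite{tian} brought it to the multi-response model through \emph{low-rank pre-smoothing} (LRPS), in which OLS is applied to a truncated singular value decomposition of the response matrix. Unlike reduced rank regression (RRR) \cite{izenman}, their smoothing step does not use the design, so one smoothed data set can serve many later regressions. They compare LRPS with OLS through a large-sample approximation and through experiments. They report gains when the responses are numerous and the error spectrum is flat, and less favourable behaviour when it is spiked. This leaves a basic question. \emph{Can a smoother that sees only the responses improve on OLS whatever the design, the coefficients and the error covariance?}

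There is reason to doubt it. The classical estimators that dominate OLS under an unknown covariance calibrate their shrinkage from the residuals \cite{berger,gleser,honda}. A pre-smoother has no residuals. When it meets a large singular value, it cannot tell a strong signal from a direction with large error variance.

This article shows that the answer is nevertheless yes for Gaussian errors, provided that the number of responses $q$ exceeds the number of covariates $p$ by at least five and the sample size $n$ exceeds $2p$ by an absolute constant. We replace the rank-$k$ projection in LRPS by a ridge filter with trace $k$, and call the result \emph{soft low-rank pre-smoothing} (SLRPS). The condition on $q$ is optimal to within two responses, and the amount of smoothing that we allow is optimal to first order. With a large number of weakly dependent responses and $p/n\to0$, SLRPS also matches an oracle that knows the coefficients.

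Section~\ref{sec:method} defines the estimator. The domination theorem is in Section~\ref{sec:dom}, the lower bound on the number of responses in Section~\ref{sec:number}, and the comparison with LRPS and RRR in Section~\ref{sec:rrr}. Section~\ref{sec:conc} discusses limitations. All proofs are in Appendix~\ref{app}.

\section{Soft low-rank pre-smoothing in multi-response regression}\label{sec:method}

We work throughout with the model
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $X\in\RR^{n\times p}$ is fixed and has rank $p\ge1$, $B\in\RR^{p\times q}$, and the rows of $E$ are independent $\mathcal N_q(0,\Sigma)$ vectors. The matrix $\Sigma$ is positive definite and otherwise unknown. Write $X^+=(X^\top X)^{-1}X^\top$, so that the OLS estimator is $\hat B=X^+Y$. We use $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a fixed non-zero matrix $C$ with $p$ columns and an estimator $\check B$, put
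\[
\MSE_C(\check B)=\EE\|C(\check B-B)\|_F^2,\qquad \MSE=\MSE_{I_p}.
\]
The criterion in \cite{tian} is $\MSE$. The choice $C=X$ gives the in-sample prediction error, and a single row gives the prediction error at a new covariate value. For OLS we have $\MSE_C(\hat B)=\|CX^+\|_F^2\,\tr\Sigma$.

\begin{definition}[Safe pre-smoothers]
A \emph{pre-smoother} is a Borel map $T:\RR^{n\times q}\to\RR^{n\times q}$. It may depend on $n,p,q$, but not on $X$, $B$ or $\Sigma$. It is \emph{safe} if $\MSE(X^+T(Y))\le\MSE(\hat B)$ for all $X,B,\Sigma$ in \eqref{eq:model}, and \emph{strictly safe} if this inequality is always strict.
\end{definition}

LRPS uses the pre-smoother $Y_k=Y\hat W_k$, where $\hat W_k$ projects onto the leading $k$ eigenvectors of $Y^\top Y$. We keep the eigenvectors and the trace of $\hat W_k$, but let its eigenvalues fall gradually from one to zero.

\begin{definition}[The SLRPS estimator]\label{def:slrps}
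Let $0<k<\min(n,q)$ and $c>0$ be real numbers, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $YY^\top$. Let $\kappa=\kappa(Y)>0$ solve
\begin{equation}\label{eq:kappa}
\sum_{i=1}^n\frac{\lambda_i}{\lambda_i+\kappa}=k .
\end{equation}
The SLRPS pre-smoother and estimator are
\[
T_{k,c}(Y)=(1-c)Y+c\,YY^\top Y(Y^\top Y+\kappa I_q)^{-1},\qquad \tilde B=X^+T_{k,c}(Y).
\]
\end{definition}

Equation \eqref{eq:kappa} has a unique solution when $\operatorname{rank}Y>k$, which holds almost surely. Otherwise we set $T_{k,c}(Y)=Y$. We call $k$ the effective rank of the smoother and $c$ the step. With
\[
Q=\kappa(YY^\top+\kappa I_n)^{-1},\qquad H=I_n-Q,
\]
we have $T_{k,c}(Y)=Y-cQY$ and $\tr H=k$.

\subsection{Finite-sample properties of the SLRPS estimator}\label{sec:dom}

Our main result needs no assumption on the rank of $B$, the conditioning of $X$ or the spectrum of $\Sigma$. A half-integer means an element of $\mathbb Z+\frac12$.

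\begin{theorem}[Domination of OLS]\label{thm:main}
Let $k$ be a half-integer with $p<k<q$ and $n-k-p>80$. Suppose that
\begin{equation}\label{eq:cstar}
0<c\le c_*:=\frac{2}{n-k}\left\{(k-p)\Big(1-\frac{80}{n-k-p}\Big)-4.4\right\}.
\end{equation}
Then for all $X,B,\Sigma$ in \eqref{eq:model} and all $C\ne0$,
\begin{equation}\label{eq:main}
\MSE_C(\tilde B)<\MSE_C(\hat B)-c(c_*-c)\,\EE\big[\kappa\,\|CX^+Q^{1/2}\|_F^2\big].
\end{equation}
In particular, $T_{k,c}$ is strictly safe.
\end{theorem}

Thus a single smoothed matrix improves the estimate of every row of $B$, and the predicted response vector at every non-zero covariate value, for every design under which \eqref{eq:model} holds. This asks much more than that $T_{k,c}(Y)$ be closer than $Y$ to $XB$ in Frobenius norm. Noise removed from outside the column space of $X$ earns no credit here, because OLS discards it anyway.

The proof, in Appendix~\ref{app:main}, uses the residuals even though the estimator cannot. Stein's identity along a design direction expresses the cross term in the risk as a linear function of $\Sigma$ whose coefficient has no fixed sign. We bound that coefficient from below by a divergence taken along the $n-p$ residual directions. A second use of Stein's identity, in those directions, then eliminates $\Sigma$. Taking $k$ to be a half-integer prevents $\kappa$ from reacting too sharply to the data when $Y$ has a large spectral gap.

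Two consequences are worth recording. The first concerns the full step $c=1$, which is the direct analogue of LRPS. The second bounds the gain in terms of the energy that LRPS would discard.

\begin{corollary}\label{cor}
(a) If $k<q$ is a half-integer and $(n+2p)/3+57\le k\le n/2$, then $T_{k,1}$ is strictly safe.

(b) Under the conditions of Theorem~\ref{thm:main}, if $B$ has rank $r$, then
\[
\MSE_X(\hat B)-\MSE_X(\tilde B)\ge c(c_*-c)\,\frac{(p-r)(n-k-r)}{k(n-r)}\;\EE\|Y-Y_{k+1/2}\|_F^2 .
\]
\end{corollary}

The range of steps in \eqref{eq:cstar} cannot be enlarged by much.

\begin{proposition}[Limit on the step]\label{prop:step}
Fix $n$, $p$, a real $k\in(0,n)$ and $c>\max\{0,\,2(k-p)/(n-k)\}$. Then for every sufficiently large $q$, the pre-smoother $T_{k,c}$ is not safe.
\end{proposition}

The ratio of $c_*$ to $2(k-p)/(n-k)$ tends to one as $k-p$ and $n-k-p$ grow. For $c=1$, the proposition says that safety fails for large $q$ when $k<(n+2p)/3$. So the lower limit on $k$ in Corollary~\ref{cor}(a) is correct up to the additive constant.

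\subsection{The number of responses required}\label{sec:number}

The experiments in \cite{tian} favour pre-smoothing when $q$ is large relative to $p$. The next theorem shows that a condition of this kind is necessary for any guarantee, however the smoother is built.

\begin{theorem}[Existence of safe pre-smoothers]\label{thm:exist}
Consider model \eqref{eq:model}.

(a) If $\min(n,q)\le p+2$, every safe pre-smoother satisfies $T(Y)=Y$ for almost every $Y$.

(b) A strictly safe pre-smoother exists if $q\ge p+5$ and $n\ge2p+3605$. One also exists if $q\ge p+10$ and $n\ge 2p+160$.
\end{theorem}

Part (b) is Theorem~\ref{thm:main} with $k=p+4.5$ and $k=p+9.5$ respectively, since $c_*>0$ in both cases. Part (a) is proved in Appendix~\ref{app:exist}. Its idea is that any $p$ of the responses might be almost free of noise. At most two noisy responses then remain, and in two dimensions there is no Stein effect.

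\subsection{Relation to LRPS and reduced rank regression}\label{sec:rrr}

The softening in Definition~\ref{def:slrps} is needed. Truncation at a fixed rank is unsafe even when it is applied with a small step.

\begin{proposition}[Hard truncation]\label{prop:hard}
For every integer $1\le k<\min(n,q)$ and every $c>0$, the pre-smoother $(1-c)Y+cY_k$ is not safe. It fails at a coefficient matrix of rank one.
\end{proposition}

One might fear that a safe smoother must be timid. To examine this, let $P$ be the orthogonal projection onto the row space of $Y$. The rows of the OLS, LRPS, RRR, ridge and principal component regression estimators all lie in this space, however they are tuned. By Pythagoras' theorem, any such estimator $\check B$ satisfies
\[
\|C(\check B-B)\|_F\ge\|C(BP-B)\|_F\qquad\text{for every data set}.
\]
The oracle $BP$ therefore gives a lower bound for all of these methods. SLRPS attains it when the noise is spread over many directions.

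\begin{theorem}[Oracle efficiency]\label{thm:oracle}
In model \eqref{eq:model}, let $n\to\infty$ with $p/n\to0$ and $\tr\Sigma/(n\|\Sigma\|)\to\infty$. Choose half-integers $k$ with $k/n\to1$ and $n-k-p\to\infty$, and take $c=c_*/2$. Then Theorem~\ref{thm:main} applies for all large $n$. Moreover, with $\Omega=I_n+XBB^\top X^\top/\tr\Sigma$,
\[
\frac{\MSE_C(\tilde B)}{\MSE_C(\hat B)}
=\frac{\MSE_C(BP)}{\MSE_C(\hat B)}+o(1)
=1-\frac{\|CX^+\Omega^{-1/2}\|_F^2}{\|CX^+\|_F^2}+o(1),
\]
uniformly in $X$, $B$ and $C\neq0$.
\end{theorem}

For example, if $XB$ has non-zero singular values $\gamma_1,\dots,\gamma_r$, the prediction error relative to OLS is
\[
\frac1p\sum_{i=1}^r\frac{\gamma_i^2}{\gamma_i^2+\tr\Sigma}+o(1)\le\frac rp+o(1).
\]
In this regime SLRPS does as well, to first order, as RRR with the best possible rank. It uses neither the design nor the rank of $B$, and $k$ and $c$ depend only on $n$ and $p$. If the assumption on $\Sigma$ is wrong, the same estimator still dominates OLS.

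\subsection{Other related work}

For known $\Sigma$, singular value shrinkage goes back to Efron and Morris \cite{em}. Matsuda and Strawderman \cite{ms} show that the Efron--Morris estimator dominates the raw data under matrix quadratic loss. In our terms this gives a pre-smoother that improves on OLS for every design when $\Sigma=I_q$ is known and $q\ge n+2$. Ridge forms of that estimator were studied by Yuasa and Kubokawa \cite{yk}, for known $\Sigma$ and with a ridge parameter that is constant or proportional to a trace. Calibrating a smoother by its trace, as in \eqref{eq:kappa}, is a standard device \cite{ht}.

For unknown $\Sigma$ and a fixed quadratic loss, exact domination was obtained by Berger et al.\ \cite{berger} and Gleser \cite{gleser}, and for regression by Honda \cite{honda}. Their estimators use a non-singular residual covariance matrix, so they need the design and more observations than responses. The idea of integrating by parts both in the mean and in the residuals is central to \cite{gleser}, and our proof borrows it. There the estimator is generated from a seed function of the residual covariance. Here it is a prescribed function of $Y$, and an inequality takes the place of the unbiased risk estimate.

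Singular residual covariances are treated in \cite{cw,tk}, again using the design, and under the different loss weighted by $\Sigma^{-1}$. Wang et al.\ \cite{wang} obtain asymptotic improvements for a mean vector under a fixed quadratic loss when $\Sigma$ has bounded spectrum. Asymptotic results on low-rank denoising with correlated noise or weighted losses appear in \cite{dgr,leeb}. We know of no earlier smoother that is free of the design and dominates OLS for all $\Sigma$.

\subsection{Computational considerations}

SLRPS needs one singular value decomposition, at cost $O(nq\min(n,q))$, and the root of the monotone scalar equation \eqref{eq:kappa}. This is more than the truncated decomposition used by LRPS, but it is done once for all later regressions, and the guarantee needs no cross-validation. The step $c=c_*/2$ maximises the gain displayed in \eqref{eq:main}.

\section{Conclusions}\label{sec:conc}

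In Gaussian multi-response regression, a response matrix can be smoothed without the covariates or any knowledge of the error covariance so that least squares always improves in mean squared error. For $n\ge 2p+3605$, this is possible when $q\ge p+5$ and impossible when $q\le p+2$.

We have not settled the cases $q=p+3$ and $q=p+4$, nor whether $n$ must exceed $2p$. The constant $80$ in \eqref{eq:cstar} comes from termwise bounds and is not optimised. The dimensions of the three air pollution examples in \cite{tian} admit a positive $c_*$, whereas those of the gene example do not. Our results concern the error summed over responses, and the proofs use both normality and the independence of the rows. We report no numerical experiments. On a particular problem, a tuned estimator without a guarantee may have smaller error than SLRPS.

\begin{thebibliography}{99}
\bibitem{cristobal} J.~A. Crist\'obal Crist\'obal, P.~Faraldo Roca and W.~Gonz\'alez Manteiga. A class of linear regression parameter estimators constructed by nonparametric estimation. \emph{Ann. Statist.}, 15:603--609, 1987.
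\bibitem{janssen} P.~Janssen, J.~Swanepoel and N.~Veraverbeke. Efficiency of linear regression estimators based on presmoothing. \emph{Comm. Statist. Theory Methods}, 30:2079--2097, 2001.
\bibitem{tian} X.~Tian, A.~Gibberd, M.~A. Nunes and S.~Roy. Large multi-response linear regression estimation based on low-rank pre-smoothing. \emph{Stat. Anal. Data Min.}, 19(2):e70072, 2026. arXiv:2411.18334.
\bibitem{izenman} A.~J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.}, 5:248--264, 1975.
\bibitem{berger} J.~Berger, M.~E. Bock, L.~D. Brown, G.~Casella and L.~Gleser. Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. \emph{Ann. Statist.}, 5:763--771, 1977.
\bibitem{gleser} L.~J. Gleser. Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. \emph{Ann. Statist.}, 14:1625--1633, 1986.
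\bibitem{honda} T.~Honda. Minimax estimators in the MANOVA model for arbitrary quadratic loss and unknown covariance matrix. \emph{J. Multivariate Anal.}, 36:113--120, 1991.
\bibitem{em} B.~Efron and C.~Morris. Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika}, 59:335--347, 1972.
\bibitem{ms} T.~Matsuda and W.~E. Strawderman. Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika}, 109:503--519, 2022.
\bibitem{yk} R.~Yuasa and T.~Kubokawa. Ridge-type linear shrinkage estimation of the matrix mean of high-dimensional normal distribution. arXiv:1910.11984, 2019.
\bibitem{ht} T.~Hastie and R.~Tibshirani. \emph{Generalized Additive Models}. Chapman and Hall, 1990.
\bibitem{cw} D.~Ch\'etelat and M.~T. Wells. Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. \emph{Ann. Statist.}, 40:3137--3160, 2012.
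\bibitem{tk} H.~Tsukuma and T.~Kubokawa. A unified approach to estimating a normal mean matrix in high and low dimensions. \emph{J. Multivariate Anal.}, 139:312--328, 2015.
\bibitem{wang} C.~Wang, T.~Tong, L.~Cao and B.~Miao. Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. \emph{J. Multivariate Anal.}, 125:222--232, 2014.
\bibitem{dgr} D.~Donoho, M.~Gavish and E.~Romanov. ScreeNOT: exact MSE-optimal singular value thresholding in correlated noise. \emph{Ann. Statist.}, 51:122--148, 2023.
\bibitem{leeb} W.~Leeb. Matrix denoising for weighted loss functions and heterogeneous signals. arXiv:1902.09474, 2019.
\bibitem{stein81} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.
\bibitem{stein56} C.~Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1:197--206, 1956.
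\bibitem{lm} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
\end{thebibliography}

\appendix
\section{Proofs of the theoretical results}\label{app}

Write $M=XB$, and let $L$ be the column space of $X$. We begin by reducing safety to a statement about one direction at a time.

\begin{lemma}\label{lem:contrast}
A pre-smoother $T$ is safe if and only if
\begin{equation}\label{eq:contrast}
\EE\|(T(Y)-M)^\top a\|^2\le\tr\Sigma
\end{equation}
for every positive definite $\Sigma$, every $p$-dimensional subspace $L$, every $M$ with columns in $L$ and every unit vector $a\in L$.
\end{lemma}

\begin{proof}
The rows of $X^+$ lie in $L$, so \eqref{eq:contrast} implies safety. Conversely, extend $a$ to an orthonormal basis $a,a_2,\dots,a_p$ of $L$ and take $X=(a,ta_2,\dots,ta_p)$. The first row of $X^+$ is $a^\top$, so safety bounds the left side of \eqref{eq:contrast} by $\{1+(p-1)t^{-2}\}\tr\Sigma$. Let $t\to\infty$.
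\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a unit vector $a\in L$. Let $\Pi$ be the projection onto $L^\perp$, and let $b_1,\dots,b_{n-p}$ be an orthonormal basis of $L^\perp$. For $u,w\in\RR^n$ write
\[
u_a=a^\top u,\qquad \ip uw=u^\top\Pi w .
\]
Put $\Delta=n-k-p$ and
\[
\alpha^2=a^\top Qa,\qquad \tau=\tr(\Pi Q),\qquad v=\tr(HQ),\qquad v_0=\tr(\Pi HQ),\qquad \bar h=\tr(H^2Q)/v,
\]
with $\alpha>0$. The matrices $H$ and $Q$ commute and have eigenvalues in $[0,1]$, and $\tr H=k$. Hence
\begin{equation}\label{eq:traces}
\Delta\le\tau\le n-k,\qquad \tr(\Pi H)\ge k-p,\qquad 0\le v_0\le v,\qquad 0\le\bar h\le1,\qquad v\ge\tfrac14 .
\end{equation}
For the last bound, note that $\sum_ih_i(1-h_i)$ is concave on the polytope $\{h\in[0,1]^n:\sum_ih_i=k\}$. Each vertex has one coordinate equal to $\frac12$ and all others equal to $0$ or $1$.

\subsubsection*{Derivatives}

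On the open set $\{\operatorname{rank}Y>k\}$, the function $\kappa$ is smooth by the implicit function theorem. Fix $\xi\in\RR^q$. For $b\in\RR^n$, let $\partial_b$ denote differentiation with respect to $Y$ in the direction $b\xi^\top$. For an $\RR^n$-valued function $V$ of $Y$, set
\[
\dv V=\sum_{j=1}^{n-p}b_j^\top\partial_{b_j}V .
\]
Define
\[
x=(YY^\top+\kappa I)^{-1}Y\xi,\qquad \rho=\xi^\top(Y^\top Y+\kappa I)^{-1}\xi,\qquad \ell=\frac2vQx .
\]
Note that $\kappa x=QY\xi$ and $\kappa\rho=\|\xi\|^2-x^\top Y\xi\le\|\xi\|^2$.

\begin{lemma}\label{lem:deriv}
We have $\partial_b\log\kappa=b^\top\ell$ and
\begin{align}
\partial_bH=-\partial_bQ&=Qbx^\top+xb^\top Q-(b^\top\ell)HQ,\label{eq:dH}\\
\partial_b(\kappa x)&=\kappa\{\rho Qb-(b^\top x)x+(b^\top\ell)Hx\},\label{eq:dx}\\
\partial_b(\kappa\ell)&=\kappa Nb,\label{eq:dl}
\end{align}
where $N$ is the symmetric matrix
\[
N=\frac2v(\rho Q^2-\|x\|^2Q)-x\ell^\top-\ell x^\top+2H\ell\ell^\top+2\ell\ell^\top H-2\bar h\,\ell\ell^\top .
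\]
\end{lemma}

\begin{proof}
With $y=Y\xi$ we have $\partial_b(YY^\top)=by^\top+yb^\top$ and $\partial_by=\|\xi\|^2b$. If $\kappa$ is held fixed, the derivatives of $H$ and $x$ are therefore $Qbx^\top+xb^\top Q$ and $\rho Qb-(b^\top x)x$. Their derivatives with respect to $\log\kappa$ are $-HQ$ and $-Qx$. Differentiating $\tr H=k$ gives $2b^\top Qx=v\,\partial_b\log\kappa$. This proves the first claim, and \eqref{eq:dH} and \eqref{eq:dx} follow by the chain rule.

Since $v=k-\tr H^2$, equation \eqref{eq:dH} gives $\partial_b\log v=-2b^\top H\ell+2\bar h\,b^\top\ell$. Substituting this, \eqref{eq:dH} and \eqref{eq:dx} into
\[
\partial_b(\kappa\ell)=\frac2v\{\kappa(\partial_bQ)x+Q\,\partial_b(\kappa x)\}-\kappa\ell\,\partial_b\log v
\]
gives \eqref{eq:dl}.
\end{proof}

\subsubsection*{A pointwise inequality}

By \eqref{eq:dx},
\begin{equation}\label{eq:target}
\partial_a(\kappa x_a)=\kappa\{\rho\alpha^2-x_a^2+\ell_a(Hx)_a\}.
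\end{equation}
We match each of these three terms with a vector field. Let $d=a-H^2a=(I+H)Qa$ and $\epsilon=80/\Delta<1$, and set
\[
V_1=\kappa\alpha^2x,\qquad V_2=\kappa x_aQa,\qquad V_3=-\kappa\ell_ad,\qquad
V=\frac{(1-\epsilon)V_1+1.04\,V_2+V_3}{\tau}.
\]
These fields arise from the identity $\Pi(V_1+V_2+V_3)=\partial_a(\kappa\Pi Ha)$. The weights $1-\epsilon$ and $1.04$ leave room for the remainder terms. Since $V$ is linear in $\xi$, we can write $V=\mathcal V\xi$, where the $n\times q$ matrix $\mathcal V$ does not depend on $\xi$.

\begin{lemma}\label{lem:point}
For every $Y$ of rank greater than $k$ and every $\xi$,
\begin{equation}\label{eq:point}
\partial_a(\kappa x_a)\ge\dv V\qquad\text{and}\qquad \tr(\Pi\mathcal VY^\top)\ge\tfrac12c_*\,\kappa\alpha^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dH},
\begin{align*}
\partial_b\alpha^2&=-2x_a\,b^\top Qa+(b^\top\ell)\,a^\top HQa,\\
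\dv(Qa)&=-\tau x_a-\ip x{Qa}+\ip\ell{HQa},\\
-\dv d=\dv(H^2a)&=\tau(Hx)_a+v_0x_a+\ip x{HQa}+\ip{Hx}{Qa}-2\ip\ell{H^2Qa}.
\end{align*}
Together with \eqref{eq:dx}, \eqref{eq:dl} and the product rule, these give
\begin{equation}\label{eq:divs}
\dv V_1=\kappa(\tau\rho\alpha^2+R_1),\qquad
\dv V_2=\kappa(-\tau x_a^2+R_2),\qquad
\dv V_3=\kappa(\tau\ell_a(Hx)_a+R_3),
\end{equation}
where
\begin{align*}
R_1&=\alpha^2\ip\ell{Hx}-\alpha^2\ip xx-2x_a\ip x{Qa}+(a^\top HQa)\ip x\ell,\\
R_2&=\rho\ip{Qa}{Qa}-2x_a\ip x{Qa}+x_a\ip\ell d-(Qx)_a\ip\ell{Qa},\\
R_3&=\ell_a\{v_0x_a+\ip x{HQa}+\ip{Hx}{Qa}-2\ip\ell{H^2Qa}\}-\ip d{Na}.
\end{align*}
In $R_2$ we used $(Hx)_a=x_a-(Qx)_a$.

The first inequality in \eqref{eq:point} is homogeneous of degree two in $\xi$, so we may assume that $\rho=1$ at the given $Y$. With $G=(Y^\top Y+\kappa I)^{-1}$ we have $x=(YG^{1/2})G^{1/2}\xi$ and $YGY^\top=H$. Hence $x=H^{1/2}\eta$ for some $\eta$ with $\|\eta\|\le1$. Also $Qa=Q^{1/2}\zeta$, where $\zeta=Q^{1/2}a$ has norm $\alpha$. For $0\le h\le1$, elementary calculus gives
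\begin{gather*}
h^{1/2}(1-h)\le0.385,\qquad h(1-h)^{1/2}\le0.385,\qquad h^{3/2}(1-h)\le0.186,\qquad h^2(1-h)^{1/2}\le0.287,\\
(1+h)(1-h)^{1/2}\le1.089,\qquad \{h(1-h)\}^{1/2}\le\tfrac12,\qquad \max(h,1-h)\{h(1-h)\}^{1/2}\le0.325 .
\end{gather*}
Apply these to the eigenvalues of $H$, using $2/v\le8$, $v_0\le v$ and $|h-\bar h|\le\max(h,1-h)$. We obtain
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|x\|\le1,\qquad \|\ell\|\le3.08,\qquad \|H\ell\|\le1.49,\\
\|Qa\|\le\alpha,\qquad \|HQa\|\le0.385\alpha,\qquad \|H^2Qa\|\le0.287\alpha,\qquad \|d\|\le1.089\alpha,\\
|(Qx)_a|\le\alpha/2,\qquad |\ell_a|\le4\alpha,\qquad |v_0\ell_a|\le\alpha,\qquad |((H-\bar hI)\ell)_a|\le2.6\alpha .
\end{gathered}
\end{equation}
Write $\chi=|x_a|$. From
\[
Na=\frac2v(Q-\|x\|^2I)Qa-\ell_ax-x_a\ell+2\ell_aH\ell+2((H-\bar hI)\ell)_a\,\ell
\]
we get $\|Na\|\le(8+4+11.92+16.02)\alpha+3.08\chi\le40\alpha+3.08\chi$. Now use $|\ip uw|\le\|u\|\|w\|$ and drop the non-positive term $-\alpha^2\ip xx$. This gives
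\[
R_1\le6.16\alpha^2+2\alpha\chi,\qquad R_2\le2.54\alpha^2+5.36\alpha\chi,\qquad R_3\le56.2\alpha^2+4.36\alpha\chi .
\]

It remains to differentiate the factor $1/\tau$. By \eqref{eq:dH}, $\partial_b\tau=b^\top w$ with $w=2Q\{(v_0/v)I-\Pi\}x$, and $\|w\|\le2$. Also $\|\tau V\|\le\kappa(5.36\alpha^2+1.04\alpha\chi)$. Since $\tau>80$, the resulting contribution to $\dv V$ satisfies
\[
-\frac{\ip{\tau V}{w}}{\tau^2}\le\frac\kappa\tau\,(0.14\alpha^2+0.03\alpha\chi).
\]
Combining these bounds with \eqref{eq:divs} and $\tau\ge\Delta$, we find
\[
\dv V\le\kappa\Big\{(1-\epsilon)\alpha^2-1.04\chi^2+\ell_a(Hx)_a+\frac{66\alpha^2+12\alpha\chi}\Delta\Big\}.
\]
Subtracting this from \eqref{eq:target} gives
\[
\partial_a(\kappa x_a)-\dv V\ge\frac\kappa\Delta\,(14\alpha^2-12\alpha\chi+0.04\Delta\chi^2)\ge0,
\]
because $14\times0.04\Delta>36$. This is the first inequality.

For the second, use $(YY^\top+\kappa I)^{-1}YY^\top=H$ to write
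\[
\mathcal VY^\top=\frac\kappa\tau\Big\{(1-\epsilon)\alpha^2H+1.04\,Qaa^\top H-\frac2v\,da^\top QH\Big\}.
\]
Since $\Pi a=0$, we have $\Pi Ha=-\Pi Qa$. Hence, by \eqref{eq:traces} and \eqref{eq:bounds},
\begin{align*}
\tr(\Pi\mathcal VY^\top)&=\frac\kappa\tau\Big\{(1-\epsilon)\alpha^2\tr(\Pi H)-1.04\ip{Qa}{Qa}-\frac2v\ip d{HQa}\Big\}\\
&\ge\frac{\kappa\alpha^2}\tau\{(1-\epsilon)(k-p)-4.4\},
\end{align*}
as $1.04+8\times1.089\times0.385<4.4$. The last expression in braces equals $(n-k)c_*/2>0$, and $\tau\le n-k$.
\end{proof}

\subsubsection*{Integration by parts}

Let $\xi_1,\dots,\xi_q$ be the columns of $\Sigma^{1/2}$. Then $E=\sum_iz_i\xi_i^\top$ with $z_1,\dots,z_q$ independent $\mathcal N_n(0,I)$ vectors. A superscript $(i)$ will indicate that $\xi=\xi_i$.

Stein's identity \cite{stein81} states that $\EE[Zf(Z)]=\EE f'(Z)$ for a standard normal $Z$ and a smooth $f$ with bounded derivative. For a unit vector $b$ we apply it to $Z=b^\top z_i$, conditionally on $(I-bb^\top)z_i$ and the other $z_{i'}$. Differentiation in $Z$ is then $\partial_b^{(i)}$. Varying $Z$ leaves $(I-bb^\top)Y$ unchanged, and this matrix almost surely has rank $\min(n-1,q)>k$. So $\kappa x^{(i)}$ and $V^{(i)}$ are smooth along almost every such line. By Lemma~\ref{lem:deriv}, \eqref{eq:traces} and \eqref{eq:bounds}, their derivatives are at most a constant times $\kappa\rho^{(i)}\le\|\xi_i\|^2$. All the expectations below are finite, since $\kappa\le\|Y\|_F^2/k$ and $\|\kappa x^{(i)}\|\le\|Y\xi_i\|$.

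Apply the identity first with $b=a$, then use Lemma~\ref{lem:point}, and then apply the identity with $b=b_j$:
\begin{align*}
\EE[a^\top QYE^\top a]&=\sum_i\EE\big[(a^\top z_i)\,\kappa x^{(i)}_a\big]
=\sum_i\EE\,\partial^{(i)}_a(\kappa x_a^{(i)})\\
&\ge\sum_{i,j}\EE\big[b_j^\top\partial^{(i)}_{b_j}V^{(i)}\big]
=\sum_i\EE[z_i^\top\Pi\mathcal V\xi_i]=\EE\,\tr(\Pi\mathcal VE^\top).
\end{align*}
Because $\Pi M=0$, we may replace $E$ by $Y$ in the last trace. The second inequality of Lemma~\ref{lem:point} now gives
\[
\EE[a^\top QYE^\top a]\ge\tfrac12c_*\,\EE[\kappa\alpha^2].
\]
Finally, $T_{k,c}(Y)-M=E-cQY$ and $QYY^\top Q=\kappa(Q-Q^2)$. Therefore
\[
\EE\|(T_{k,c}(Y)-M)^\top a\|^2\le\tr\Sigma-c(c_*-c)\,\EE[\kappa\,a^\top Qa]-c^2\,\EE[\kappa\|Qa\|^2].
\]
The last expectation is strictly positive. Each row of $CX^+$ is a multiple of a unit vector in $L$, and at least one row is non-zero. Summing over the rows proves \eqref{eq:main}. \qed

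\subsection{Proof of Corollary \ref{cor}}

(a) The upper bound on $k$ gives $\Delta\ge k-p$. The lower bound gives $2(k-p)\ge n-k+171$. Thus $\Delta>80$ and $c_*\ge2(k-p-84.4)/(n-k)>1$, so Theorem~\ref{thm:main} applies with $c=1$.

(b) The law of $Y$ is invariant under left multiplication by orthogonal matrices that fix $M$. So $\EE[\kappa\,a^\top Qa]$ takes the same value at all unit vectors $a$ orthogonal to the columns of $M$. These vectors span a space of dimension $n-r$, on which the compression of $Q$ has trace at least $n-k-r$. The common value is therefore at least $(n-k-r)\EE\kappa/(n-r)$. Next, with $h_i=\lambda_i/(\lambda_i+\kappa)$,
\[
k\kappa=\sum_i(1-h_i)\lambda_i\ge\sum_{i>k+1/2}\lambda_i=\|Y-Y_{k+1/2}\|_F^2,
\]
because $0\le h_i\le1$ and $\sum_ih_i\le k+\frac12$. The space $L$ contains $p-r$ orthonormal vectors orthogonal to the columns of $M$. The claim follows from \eqref{eq:main} with $C=X$. \qed

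\subsection{Proof of Proposition \ref{prop:step}}

Take $\Sigma=I_q/q$, and choose $M$ so that $MM^\top$ is $\theta$ times the projection onto $L$. As $q\to\infty$, we have $EE^\top\to I_n$ and $ME^\top\to0$ in probability. Hence $\kappa$ converges in probability to the solution $\kappa_\theta$ of
\[
\frac{p(1+\theta)}{1+\theta+\kappa_\theta}+\frac{n-p}{1+\kappa_\theta}=k .
\]
For a unit vector $a\in L$, it follows that
\[
\|(E-cQY)^\top a\|^2\to1+ct\{ct(1+\theta)-2\}\quad\text{in probability},\qquad t=\frac{\kappa_\theta}{1+\theta+\kappa_\theta}.
\]
As $\theta\to\infty$, $\kappa_\theta$ increases to $(n-k)/(k-p)$ if $k>p$, and to infinity otherwise. The product $t(1+\theta)$ has the same limit. We can therefore fix $\theta$ with $ct(1+\theta)>2$. Since $\tr\Sigma=1$, Fatou's lemma shows that \eqref{eq:contrast} fails for all large $q$. \qed

\subsection{Proof of Theorem \ref{thm:exist}(a)}\label{app:exist}

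We use two known facts. The first is that $z\sim\mathcal N_s(\mu,I_s)$ is admissible for $\mu$ under squared error when $s\le2$ \cite{stein56}. The second is continuity of translation in measure: if $f$ is Borel, $U$ has a Lebesgue density and $U'$ is independent of $U$, then $f(U+\delta U')\to f(U)$ in probability as $\delta\to0$.

Let $T$ be safe and put $g(Y)=Y-T(Y)$.

\subsubsection*{Reduction to equivariant pre-smoothers}

When $M=0$ and $\Sigma=I$, inequality \eqref{eq:contrast} holds for every unit vector $a\in\RR^n$. Summing over an orthonormal basis shows that, under this law, $g$ is square integrable and
\begin{equation}\label{eq:null}
\EE\|g(Y)\|_F^2\le2\,\EE\,\tr\{g(Y)Y^\top\}.
\end{equation}
Let $\bar g(Y)$ be the average of $O_1^\top g(O_1YO_2)O_2^\top$ over independent Haar orthogonal matrices $O_1,O_2$. The integral converges absolutely outside an invariant null set, on which we put $\bar g=0$. By Lemma~\ref{lem:contrast} and Jensen's inequality, $Y-\bar g(Y)$ is safe. The right side of \eqref{eq:null} is unchanged when $g$ is replaced by $\bar g$. So if $\bar g=0$ almost everywhere, the same holds for $g$.

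We may therefore assume that $g(O_1YO_2)=O_1g(Y)O_2$ for all orthogonal $O_1,O_2$. Applying this to reflections that fix $Y$ shows that the columns of $g(Y)$ lie in the column space of $Y$, and its rows in the row space of $Y$.

\subsubsection*{The case when $q\le n$}

Here $q\le p+2$. Put $r=\min(p,q)$ and $s=q-r\le2$. Split $Y=(U,Z)$ and $g=(g_1,g_2)$ into their first $r$ and last $s$ columns; if $s=0$, the second blocks are absent. Given $U_0\in\RR^{n\times r}$, a unit vector $a$ in its column space and $\mu\in\RR^s$, apply \eqref{eq:contrast} with
\[
M=(U_0,\ a\mu^\top),\qquad \Sigma=\operatorname{diag}(\delta^2I_r,I_s).
\]
Then $U=U_0+\delta U'$, where $U'$ has independent standard normal entries. By the second fact, there is a sequence $\delta\to0$ along which $g(U_0+\delta U',Z)\to g(U_0,Z)$ for Lebesgue-almost every $(U_0,U',Z)$. Fatou's lemma then gives, for almost every $U_0$ and all $a$ and $\mu$,
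\begin{equation}\label{eq:two}
\EE\|g_1(U_0,Z)^\top a\|^2+\EE\|z-g_2(U_0,Z)^\top a-\mu\|^2\le s,\qquad z=Z^\top a .
\end{equation}
For fixed $U_0$ and $a$, the statistic $z\sim\mathcal N_s(\mu,I_s)$ is sufficient for $\mu$. Suppose that $g_2(U_0,Z)^\top a$ were non-zero on a set of positive measure. By strict convexity, $z-\frac12g_2(U_0,Z)^\top a$ would have risk below $s$ for every $\mu$. So would its conditional expectation given $z$, contradicting admissibility.

Thus $g_2^\top a=0$ for almost every $Z$, and then \eqref{eq:two} gives the same for $g_1^\top a$. Letting $a$ run over a basis shows that $U^\top g(Y)=0$ for almost every $Y$. By equivariance under column permutations, $Y^\top g(Y)=0$ almost everywhere. The columns of $g(Y)$ lie in the column space of $Y$, so $g=0$ almost everywhere.

\subsubsection*{The case when $q>n$}

Here $n\le p+2$. For $Y$ of rank $n$ we have $g(Y)=\Phi Y$ with $\Phi=g(Y)Y^\top(YY^\top)^{-1}$. This matrix is invariant under $Y\mapsto YO_2$, so it is a Borel function $\Phi(YY^\top)$.

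Apply \eqref{eq:contrast} with $M=(M',0)$ and $\Sigma=\operatorname{diag}(\Sigma',\delta^2I_{q-n})$, where $M'$ and $\Sigma'$ are $n\times n$. Write $Y=(Y',\delta U')$, so that $YY^\top=Y'Y'^\top+\delta^2U'U'^\top$. The law of $Y'Y'^\top$ is equivalent to Lebesgue measure on the positive definite cone. By the second fact and Fatou's lemma, the map $Y'\mapsto Y'-\Phi(Y'Y'^\top)Y'$ satisfies \eqref{eq:contrast} for $n\times n$ data. By the previous case it is the identity almost everywhere. Hence $\Phi=0$ and $g=0$ almost everywhere. \qed

\subsection{Proof of Proposition \ref{prop:hard}}

Take a unit vector $a$, and let $M=(a,0,\dots,0)$ and $\Sigma=\operatorname{diag}(\delta^2,I_k,\delta^2I_{q-k-1})$. At $\delta=0$ we have $Y=(a,Z,0)$, where $Z$ is an $n\times k$ standard Gaussian matrix. Almost surely this $Y$ has exactly $k+1$ non-zero singular values and they are distinct, so the map $Y\mapsto Y_k$ is continuous there. By Fatou's lemma, it suffices to show that \eqref{eq:contrast} fails at $\delta=0$.

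Write $Y-Y_k=suw^\top$, where $s$ is the smallest non-zero singular value and $u,w$ are its unit singular vectors. The first column of $Y$ is $a$, so $s\le1$ and $sw_1=a^\top u$. Consequently $a^\top Ew=s\,a^\top u-w_1$, and
\[
\|(E-csuw^\top)^\top a\|^2-\|E^\top a\|^2=(a^\top u)^2\{c^2s^2+2c(1-s^2)\}\ge0 .
\]
If $a^\top u=0$, then $w_1=0$, and $s=\|Yw\|$ is at least the smallest singular value of $Z$. The inequality is therefore strict whenever that singular value exceeds one, which has positive probability. Since $\EE\|E^\top a\|^2=\tr\Sigma$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

We have $q\ge\tr\Sigma/\|\Sigma\|>n$ eventually, and $c=(1+o(1))\,n/(n-k)$. So Theorem~\ref{thm:main} applies for large $n$. By scaling, assume that $\tr\Sigma=1$. Then $\Omega=I+MM^\top$ and $\delta^2:=n\|\Sigma\|\to0$. All error terms below are in operator norm and are uniform in $M$.

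For unit vectors $u$ and $w$, the weighted chi-squared inequality of \cite[Lemma 1]{lm}, together with $\tr\Sigma^2\le\|\Sigma\|$, gives
\[
\mathbb P\Big\{\big|\|E^\top u\|^2-1\big|>2\sqrt{t\|\Sigma\|}+2t\|\Sigma\|\Big\}\le2e^{-t}.
\]
Also, $u^\top\Omega^{-1/2}ME^\top w$ is centred normal with variance at most $\|\Sigma\|$. Take $t=6n$ and a union bound over a $\frac14$-net of the unit sphere with at most $9^n$ points. This yields an event $\mathcal A$, of probability at least $1-4e^{-n}$, on which
\[
EE^\top=I+O(\delta),\qquad \Omega^{-1/2}ME^\top=O(\delta).
\]
Put $Z=\Omega^{-1/2}Y$. On $\mathcal A$ we have $ZZ^\top=I+O(\delta)$ and $EZ^\top=\Omega^{-1/2}+O(\delta)$. Since $P=Z^\top(ZZ^\top)^{-1}Z$, it follows that
\begin{equation}\label{eq:EP}
EP=\Omega^{-1}Y+O(\delta).
\end{equation}

Equation \eqref{eq:kappa} and the bound $\lambda_{p+1}\le\|E\|^2$, which holds because $\operatorname{rank}M\le p$, give
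\begin{equation}\label{eq:kb}
\lambda_n\frac{n-k}{k}\le\kappa\le\|E\|^2\,\frac{n-k}{k-p}.
\end{equation}
On $\mathcal A$ we have $\lambda_n\ge1-O(\delta)$ and $\|E\|^2\le1+O(\delta)$. Hence $\kappa\to0$ and $c\kappa\to1$ there, and
\begin{equation}\label{eq:cQY}
cQY=c\kappa\,\Omega^{-1/2}(ZZ^\top+\kappa\Omega^{-1})^{-1}Z=\Omega^{-1}Y+o(1).
\end{equation}

Off $\mathcal A$ we use crude bounds. By \eqref{eq:kb} and $c\le(k-p)/(n-k)\le n$, we have $\|cQY\|^2\le c^2\kappa\le n\|E\|^2$. Moreover $\|EP\|\le\|E\|$, $\|\Omega^{-1}Y\|\le1+\|E\|$ and $\EE\|E\|_F^4\le3n^2$. By the Cauchy--Schwarz inequality, the complement of $\mathcal A$ contributes $o(1)$ to each of the three second moments. So the errors in \eqref{eq:EP} and \eqref{eq:cQY} tend to zero in mean square.

Now $T_{k,c}(Y)-M=E-cQY$, and $MP-M=E-EP$ because $YP=Y$. Both matrices are therefore within $o(1)$, in root mean square operator norm, of
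\[
D=E-\Omega^{-1}Y=(I-\Omega^{-1})E-\Omega^{-1}M .
\]
This matrix satisfies
\[
\EE[DD^\top]=(I-\Omega^{-1})^2+\Omega^{-1}(\Omega-I)\Omega^{-1}=I-\Omega^{-1}.
\]
Multiply by $CX^+$ and apply the triangle inequality in $L^2$. Both $\MSE_C(\tilde B)^{1/2}$ and $\MSE_C(BP)^{1/2}$ equal
\[
\big(\|CX^+\|_F^2-\|CX^+\Omega^{-1/2}\|_F^2\big)^{1/2}+o(1)\,\|CX^+\|_F .
\]
Squaring and dividing by $\MSE_C(\hat B)=\|CX^+\|_F^2$ completes the proof. \qed

\end{document}
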